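# Exact matroid polytope membership with few independence queries in low rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a matroid with $n$ elements and rank $\rho\ge1$, and a real vector $\mathbf g\ge0$, we find a maximum vector $\mathbf x\le\mathbf g$ of the independence polytope and a most violated rank inequality. The algorithm is randomized, exact with high probability, and uses polynomially many arithmetic operations. For arbitrary $\mathbf g$ it makes $\tilde O(n+\rho^{5/2}+\rho^{3/2}\sqrt n)$ independence queries, and never more than $\tilde O(n\rho)$. If the positive entries of $\mathbf g$ differ by a factor of at most $2^{\sqrt\rho}n^{O(1)}$, it makes $\tilde O(n+\rho^{5/2})$ queries, which is optimal up to logarithmic factors for $\rho\le n^{2/5}$.

Keywords: matroid polytope, independence oracle, random sampling, cutting planes.

# 1 Introduction

The membership problem for a matroid polytope is a basic case of submodular function minimization. Cunningham [4] solved it combinatorially in strongly polynomial time, and Narayanan [17] used $O(n^3\rho^2)$ independence queries. Push-relabel algorithms were given by Frank and Miklós [7] and by Olariu [18]. Olariu's bound is $O(\gamma n^6)$, where $\gamma$ is the cost of finding an admissible exchange.

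Cutting plane methods need fewer queries. For inputs of polylogarithmic precision, $\tilde O(n^2)$ independence queries suffice [14]. For real inputs, the recent algorithm of Ene and Nguyen [6] needs $O(n^2\log n)$ evaluations of the rank function. Quanrud [19] obtained a $(1\pm\epsilon)$-approximation with $\tilde O(n+\rho/\epsilon^3)$ queries. He also solved the problem exactly with $\tilde O(n+\min\{k\rho^2,(k\rho)^{3/2}\})$ queries when $k\mathbf g$ is integral.

Let $\kappa$ be the ratio of the largest to the smallest positive entry of $\mathbf g$. We give an exact Monte Carlo algorithm (Theorem 2) with
$$\tilde O\Big(n+\rho\min\{n,\rho^{3/2}\}+\min\{\rho^{3/2}\sqrt n,\ \rho^2\log\kappa\}\Big)\tag{1}$$
independence queries. This is polynomially smaller than $n^2$ whenever $\rho\le n^{1-\Omega(1)}$. For $n=\Theta(\rho^2)$ it is $\tilde O(n^{5/4})$ for every real $\mathbf g$. The improvement concerns queries. For the remaining work we claim only a polynomial bound.

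We use several known ideas:

- finding exchanges by binary search [2];
- greedy sparsification and random partitions of a matroid [16, 11, 19], and the exposure argument of [12];
- sampling corrections to stored subgradients [10], sensitivity sampling [13], and estimation by exponential clocks [3];
- recording implications between elements [8], and running a cutting plane method without restarts [9, 6].

The main new step is a short random walk on bases, each move of which solves a problem of dimension $\rho$ rather than $n$.

Let $M=(E,\mathcal I,\mathbf r)$ be the matroid, with $n=|E|\ge3$ and $\rho=\mathbf r(E)$ (see [20] for standard facts). We write $C(B,u)$ for the fundamental circuit of $u$ in a basis $B$, and $z^+=\max\{z,0\}$. Arithmetic on reals and drawing a random number have unit cost. The notation $\tilde O$ hides powers of $\log n$.

Put $L=\lceil C\ln n\rceil$ for a large constant $C$. "Polynomial" means $(nL)^{O(1)}$, and "whp" means with failure probability at most a polynomial times $e^{-\Omega(L)}$. Query bounds are proved whp, and a run which exceeds its bound is aborted.

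A *center* of a distribution is a point of its support such that every closed halfspace containing it has probability at least $1/4$. For a log-concave distribution, the mean of polynomially many approximate samples is whp a center [1, 15]. A center can therefore be found in polynomial time in the two cases we need:

- a density proportional to $e^{-f}$ on $[0,1]^\rho$, where $f$ is explicit and convex with polynomial Lipschitz constant;
- the uniform distribution on an explicit polytope in $[0,1]^\rho$ which contains a cube of inverse polynomial side.

Both halves of our algorithm use the following setting. Let $\Psi$ be an explicit sum of polynomially many maxima of two affine functions, with polynomial Lipschitz constant. For $b$ in a convex set $Q\subseteq\mathbb R^\rho$ put
$$H_b(w)=\Psi(w)+\langle b,w\rangle,\qquad \operatorname{val}(b)=\min_{w\in[0,1]^\rho}H_b(w).$$
The current vector $b$ is a sum of polynomially many *parts* $b_i\in Q_i$. The sets $Q_i$ are convex and polynomially bounded, and $\sum_iQ_i\subseteq Q$. For any $w\in[0,1]^\rho$ we can compute probabilities $p_i\in[1/\rho,1]$ and, on request, a *response* $b_i(w)\in Q_i$.

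**Lemma 1.** *Let $\tau$ be a number, possibly unknown, and let $1/\varepsilon$ and the initial value of $\tau-\operatorname{val}(b)$ be polynomially bounded. Suppose that, whenever $H_b(w)\le\tau-\varepsilon$, whp there exist numbers $\xi_i$ with*
$$0\le\xi_i\le\langle b_i(w)-b_i,w\rangle^+,\qquad \xi:=\sum_i\xi_i\ge\tau-H_b(w),\qquad p_i\ge\min\{1,L\xi_i/\xi\}.\tag{2}$$
*Then whp we reach $\operatorname{val}(b)\ge\tau-2\varepsilon$ in $O(\log n)$ phases of $\rho L$ rounds. A round chooses $w$ and requests each response independently with probability $p_i$. A phase replaces each part by an explicit convex combination of itself and its responses. The division into parts may change between phases.*

*Proof.* A phase has a parameter $\delta\ge\varepsilon$. We show that if $\operatorname{val}(b)\le\tau-2\delta$, it whp raises $\operatorname{val}(b)$ by at least $\delta/50$. A phase which yields no valid improvement is discarded. Thus 100 phases turn $\tau-\operatorname{val}(b)\le4\delta$ into $\tau-\operatorname{val}(b)\le2\delta$. It then suffices to let $\delta$ descend through $O(\log n)$ values $2^j\varepsilon$.

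Let $T=\rho L$. In round $t\le T$, take a center $w_t$ of the density on the cube proportional to $\exp(-\sum_{t'<t}f_{t'}/\delta)$. Let $d_t$ be the sum of $(b_i(w_t)-b_i)/p_i$ over the requested $i$ with $\langle b_i(w_t)-b_i,w_t\rangle>0$. Define
$$f_t(w)=H_b(w)-\operatorname{val}(b)+\langle d_t,w\rangle^+ .$$
This function is convex and non-negative on the cube.

We claim that whp $f_t(w_t)\ge\delta/2$. This is clear if $H_b(w_t)\ge\operatorname{val}(b)+\delta$. Otherwise (2) applies with $\xi\ge\delta$. The sum of $\xi_i/p_i$ over the requested $i$ has mean $\xi$, and its random terms are at most $\xi/L$. By Chernoff's bound it is whp at least $\xi/2$, and hence so is $\langle d_t,w_t\rangle$.

By convexity, $f_t\ge\delta/2$ on a halfspace containing $w_t$. Each round therefore multiplies the integral of $\exp(-\sum f_{t'}/\delta)$ by at most $\frac34+\frac14e^{-1/2}<e^{-1/10}$. On the other hand, $\sum_{t\le T}f_t/\delta$ is within 1 of its minimum on a subcube of inverse polynomial side. Hence
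$$\min_w\sum_{t\le T}f_t(w)\ge\delta\big(T/10-O(\rho\log(nL))\big)\ge\delta T/20 .$$
The minimax theorem and $H_b\ge\operatorname{val}(b)$ give
$$\max_{\beta\in[0,1]^T}\operatorname{val}\Big(b+\frac1{2T}\sum_t\beta_td_t\Big)=\min_w\Big[H_b(w)+\frac1{2T}\sum_t\langle d_t,w\rangle^+\Big]\ge\operatorname{val}(b)+\frac\delta{40}.$$
We find $\beta$ by linear programming. To keep the numbers short, the $p_i$ may be rounded up to powers of two and $\beta$ down to $O(\log n)$ digits. This leaves a gain of $\delta/50$.

It remains to check that the update is a convex combination in each part. Consider the sum of $1/p_i$ over the rounds in which $i$ is requested. Each round contributes at most $\rho$, with conditional mean 1. The sum therefore exceeds $2T$ with probability at most $e^{-T/(3\rho)}=e^{-L/3}$. ∎

# 2 Matroid polytope membership

The independence polytope of $M$ is
$$I(\mathbf r)=\{\mathbf x\in\mathbb R_+^E:\ \mathbf x(S)\le\mathbf r(S)\ \text{for all } S\subseteq E\}.$$
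For $\mathbf g\in\mathbb R^E_+$ put $h(S)=\mathbf r(S)+\mathbf g(E\setminus S)$ and $h^*=\min_Sh(S)$. We want optimal solutions to both sides of Edmonds' formula.

**Theorem 1.** ([20, 7]) $\max\{\mathbf x(E):\mathbf x\in I(\mathbf r),\ \mathbf x\le\mathbf g\}=h^*$.

In particular, $\mathbf g\in I(\mathbf r)$ if and only if $h^*=\mathbf g(E)$.

We first minimize $h$. Loops can be put into the minimizer and elements of weight zero can be left out, so we assume that there are none. Fix a minimizer $S^*$. The *defect* of a basis $B$ is
$$\operatorname{def}(B)=\mathbf r(S^*)-|B\cap S^*|.$$
Algorithm 1 walks to a basis of defect zero and then optimizes over the flats spanned by subsets of that basis. Its terms are defined below.

**Algorithm 1** Minimizing $h$

```
form a rounded and thinned copy of g            ▷ Lemma 2
B ← any basis
repeat polylog(n) times                         ▷ Lemma 5
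    compute a nearly optimal plan for B         ▷ Lemmas 1, 3, 4
    draw an exchange (U,V) from it; B ← (B \ V) ∪ U
Ω ← [0,1]^B
while some element is unsettled                 ▷ a stage, Lemma 7
    cut Ω until the heaviest elements can be settled,
        or the stage has scanned ρ² elements
    in the latter case settle them by Lemma 6
find an optimal Y ⊆ B by a minimum cut; return span(B \ Y)
```

For the walk, set $\varepsilon=1/100$ and $J=\lceil\log_2(n/\varepsilon)\rceil$.

**Lemma 2.** *With $\tilde O(n)$ queries we find sets $E_0,\dots,E_J\subseteq E$ with $|E_j|\le2^jL\rho$ such that $\mathbf g'=\sum_j2^{-j}\chi_{E_j}$ satisfies $\mathbf g'\le\mathbf g$, and $\mathbf r(S)+\mathbf g'(E\setminus S)\ge h^*-\varepsilon$ for all $S$.*

*Proof.* Capping the entries of $\mathbf g$ at 1 preserves $h^*$, by Theorem 1. Truncating them after $J$ binary digits loses at most $\varepsilon$. Initially, let $E_j$ consist of the elements whose digit of value $2^{-j}$ is 1.

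Take $m=2^jL$ empty sets $I_1,\dots,I_m$. Put each element of $E_j$ into the first of them which does not span it. If there is none, drop the element from $E_j$. The spans remain nested, so binary search applies. All dropped elements lie in $\operatorname{span}(I_m)$.

After doing this for every $j$, let $S$ be a flat minimizing $\mathbf r(S)+\mathbf g'(E\setminus S)$. For a fixed $j$ put $t_i=\sum_{l\ge i}|I_l\setminus S|$. Comparing $S$ with $S\cup\operatorname{span}(I_i)$ gives
$$2^{-j}t_i\le|I_i\setminus S|=t_i-t_{i+1}.$$
Thus $t_m\le n(1-2^{-j})^{m-1}<1$. So $S$ contains every dropped element, and dropping did not lower the minimum. ∎

Fix a basis $B$. We work with *copies*, that is, new elements parallel to elements of $E$. An *exchange* is a pair $(U,V)$, with $U$ a set of copies and $V\subseteq B$, such that $(B\setminus V)\cup U$ is a basis.

For $Y\subseteq B$ let $M_Y=M/(B\setminus Y)$, with rank function $\mathbf r_Y$. For a set $R$ of copies, let $\phi_R(Y)$ be the largest size of a union of $2L$ subsets of $R$ which are independent in $M_Y$. For a function $\phi$ on subsets of $B$ and $w\in[0,1]^B$, write
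$$\hat\phi(w)=\int_0^1\phi(\{v:w_v>t\})\,dt.$$
Let $K=2L^2$.

**Lemma 3.** *Given $R$ and $w$, with $\tilde O(|R|)$ queries we find $K$ exchanges $(U_c,V_c)$, with disjoint $U_c\subseteq R$, such that $\sum_cw(V_c)\ge\hat\phi_R(w)$.*

*Proof.* Order $B$ as $v_1,\dots,v_\rho$ by non-increasing $w$, and put $Y_t=\{v_1,\dots,v_t\}$.

We first describe how copies are inserted into a basis $B'$, initially equal to $B$. The *index* of a copy $u$ is the least $t$ for which $(B'\setminus Y_t)+u$ is independent, or $\infty$ if there is none. Binary search finds it. To insert a copy of finite index $t_0$, replace $v_{t_0}$ by it. Let $D_t$ be the set of copies inserted with index at most $t$.

The sets $B'\setminus Y_t$ and $(B\setminus Y_t)\cup D_t$ always have the same size and span. Indeed, for $t\ge t_0$ an insertion adds $u$ to both. For $t<t_0$ it is an exchange along a circuit inside $(B'\setminus Y_t)+u$. Consequently $D_t$ is independent in $M_{Y_t}$, and $u$ has index at most $t$ exactly when $D_t+u$ is independent in $M_{Y_t}$.

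Now give all copies in $R$ the label $\infty$ and make $K$ passes. Each pass starts from $B'=B$ and scans $R$ in non-increasing order of label. A copy is inserted if its index is smaller than its label, and the index becomes its new label.

Fix $t$, and suppose that $m$ copies have label at most $t$ before a pass. The other copies have rank at least $(\phi_R(Y_t)-m)/(2L)$ in $M_{Y_t}$. They are scanned first, and a maximal independent subset of them receives labels at most $t$. So each pass multiplies $(\phi_R(Y_t)-m)^+$ by at most $1-1/(2L)$. Since $2L\rho e^{-L}<1$, at the end $m\ge\phi_R(Y_t)$.

Let $U_c$ consist of the copies last inserted in pass $c$. Its members of label at most $t$ are independent in $M_{Y_t}$. Insert all of $U_c$ afresh into $B$, and let $V_c$ be the set removed. Then $|V_c\cap Y_t|=\mathbf r_{Y_t}(U_c)$, so $\sum_c|V_c\cap Y_t|\ge\phi_R(Y_t)$. Integrating over the level sets of $w$ proves the lemma. ∎

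Let $k$ be the least power of two with $k\ge L^3\rho^{3/2}$, and put $k_j=\max\{2^j,k\}$. *Class $j$* consists of $k_j/2^j$ copies of each element of $E_j$. Throw these copies independently and uniformly into $4k_j$ *groups* $R_i$, each of weight $\omega_i=1/k_j$. Counting copies as their originals, the sum of $\omega_i\chi_{R_i}$ over all groups is exactly $\mathbf g'$.

For the analysis, choose before the throw, for each $Y\subseteq B$, a largest union $X_j(Y)$ of $k_j$ subsets of class $j$ which are independent in $M_Y$. Put $\mu_j(Y)=|X_j(Y)|/k_j\le\rho$. The matroid union theorem gives
$$\mu_j(Y)=\min_{F\subseteq E}\big[\mathbf r_Y(F)+2^{-j}|E_j\setminus F|\big],$$
where $\mathbf r_Y(F)=\mathbf r(F\cup(B\setminus Y))-|B\setminus Y|$. Let $F$ be the union of minimizers for $j=0,\dots,J$. Subadditivity of $\mathbf r_Y$ and Lemma 2 yield
$$|B\setminus Y|+\sum_j\mu_j(Y)\ge\mathbf r(F)+\mathbf g'(E\setminus F)\ge h^*-\varepsilon.\tag{3}$$

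Let $\sigma=L\sqrt\rho$. For a group $i$ of class $j$ define
$$A_i(Y)=|R_i\cap X_j(Y)|,\qquad N_i(Y)=A_i(Y)-\phi_{R_i\cap X_j(Y)}(Y),$$
$$e_i(Y)=N_i(Y)+\big(|A_i(Y)-\mu_j(Y)/4|-\sigma\big)^+ .$$

**Lemma 4.** *For fixed $i$ and $Y$ we have $\mathbb E\,e^{N_i(Y)}\le1+2e^{-L}$. Whp all groups have size at most $L\rho$, and $\sum_i\omega_ie_i(Y)\le\varepsilon$ for all $Y\subseteq B$ simultaneously.*

*Proof.* A group has expected size at most $L\rho/4$, so Chernoff's bound gives the claim about sizes.

Fix $i$ and $Y$, and put $X^0=X_j(Y)$. For $l=1,\dots,2L$, build an independent set $I_l$ of $M_Y$ by scanning $X^{l-1}$. Skip a copy if the current $I_l$ spans it. Otherwise reveal whether it lies in $R_i$, and if so add it to $I_l$. Let $X^l$ be the set of skipped copies, and put $Z_l=|R_i\cap X^l|$.

The set $X^l$ is spanned by $I_l$ and is a union of $k_j$ independent sets, so $|X^l|\le k_j|I_l|$. Its members are still unrevealed, and $|I_l|\le Z_{l-1}$. For $0\le t\le1$ it follows that
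$$\mathbb E\,e^{tZ_l}\le\mathbb E\,e^{(e^t-1)|I_l|/4}\le\mathbb E\,e^{tZ_{l-1}/2}.$$
Since $N_i\le Z_{2L}$, we get
$$\mathbb E\,e^{N_i}\le\mathbb E\exp(4^{-L}Z_0)\le\exp(4^{-L}\rho/2)\le1+2e^{-L}.$$

Let $\lambda=\rho^{-1/2}$. The variable $A_i$ is binomial with mean $\mu_j/4\le\rho/4$, so $\mathbb E\,e^{\pm\lambda(A_i-\mu_j/4)}\le e^{1/4}$. Hence $\mathbb E\,e^{\lambda\zeta_i}\le1+2e^{-L}$ for each of the three choices
$$\zeta_i=N_i,\qquad \zeta_i=(A_i-\mu_j/4-\sigma)^+,\qquad \zeta_i=(\mu_j/4-A_i-\sigma)^+ .$$
The first two are non-decreasing in $R_i$, and the third is non-increasing.

The indicators of a balls-and-bins experiment are negatively associated [5]. Thus, for non-negative functions of distinct groups which are monotone in the same direction, the expected product is at most the product of the expectations. Summing within class $j$,
$$\mathbb E\,e^{\lambda\sum\zeta_i}\le(1+2e^{-L})^{4k_j}\le2.$$
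So $\sum\zeta_i\le\sqrt\rho\,(\rho+L)$, except with probability $2e^{-\rho-L}$.

Take a union bound over the $2^\rho$ sets $Y$, the classes and the three choices. Whp, for every $Y$,
$$\sum_i\omega_ie_i(Y)\le3(J+1)\sqrt\rho\,(\rho+L)/k\le6(J+1)/L^2\le\varepsilon.\qquad∎$$

**Remark 1.** Up to the errors $e_i$, all groups of a class can attain the same value to within $\sigma$. The groups whose large gains we cannot afford to miss are therefore those of small current value. We can identify them without any query.

**Lemma 5.** *With $\tilde O(n+\rho\min\{n,\rho^{3/2}\})$ queries we find a basis which has defect zero with probability at least $0.9$.*

*Proof.* A *plan* for $B$ is a family of exchanges with non-negative weights of total $\Lambda=4K(J+1)$, such that the weighted sum $a$ of the vectors $\chi_U$ satisfies $a\le\mathbf g$. Let $b$ be the weighted sum of the vectors $\chi_V$, and let $Q$ be the convex set of all such $b$. We apply Lemma 1 with
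$$\Psi(w)=\sum_{v\in B}(1-w_v),\qquad\tau=h^*-2\varepsilon.$$
We start from empty exchanges and keep a plan for the current $b$.

*Computing a plan when $n>\rho^{3/2}$.* There is one part for each group. The set $Q_i$ is the convex hull of the vectors $\omega_i\sum_c\chi_{V_c}$, over $K$-tuples of exchanges with disjoint $U_c\subseteq R_i$. Then $\sum_iQ_i\subseteq Q$, and Lemma 3 supplies the responses.

Given $w$, let $m_i=\langle b_i,w\rangle/\omega_i$. Sort each class by non-decreasing $m_i$, and give its $l$-th group the probability
$$p_i=\min\{1,\ 2L(1/l+1/\rho)\}.$$
We verify (2) for all $w$, on the event of Lemma 4. With all extensions evaluated at $w$, put
$$t_i=\min\{\hat A_i-\hat N_i,\ \hat\mu_j/4+\sigma\},\qquad \xi_i=\omega_i(t_i-m_i)^+ .$$
Since $\phi_{R_i}\ge A_i-N_i$, Lemma 3 gives the first condition. The definition of $e_i$ gives
$$t_i\ge\hat A_i-\hat e_i,\qquad t_i\ge\hat\mu_j/4-\sigma-\hat e_i.\tag{4}$$
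Within class $j$ we have $\sum\omega_i\hat A_i=\hat\mu_j$. By (3) and the first inequality of (4),
$$\xi\ge\sum_j\hat\mu_j-\varepsilon-\langle b,w\rangle\ge\tau-H_b(w).$$
This is the second condition. It implies $\xi\ge\varepsilon$ whenever (2) is required.

Put $z_i=\omega_i(\hat\mu_j/4-\sigma-m_i)^+$. The second inequality of (4) gives $z_i\le\xi_i+\omega_i\hat e_i$, so $\sum z_i\le2\xi$. The $z_i$ are non-increasing along the sorted class. Its $l$-th group therefore satisfies
$$\xi_i\le z_i+2\sigma/k\le2\xi/l+\varepsilon/\rho\le2\xi(1/l+1/\rho),$$
which is the third condition.

A class has at most $n+kL\rho$ copies. Hence $\sum_ip_i|R_i|=\tilde O(n/\rho+\rho^{3/2})$, and all rounds together cost $\tilde O(n+\rho^{5/2})$ queries.

*Computing a plan when $n\le\rho^{3/2}$.* Use a single part, requested with probability 1. To respond at $w$, throw fresh groups with $k_j=2^j$ and apply Lemma 3 to all of them. This costs $\tilde O(n)$ queries.

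Neither (3) nor the first claim of Lemma 4 depends on the value of $k$. So whp $N_i(Y)=0$ for all groups and all level sets $Y$ of $w$. The response $b(w)$ then satisfies $H_{b(w)}(w)\ge h^*-\varepsilon$, which gives (2). The total cost is $\tilde O(n\rho)$.

*The walk.* In both cases we whp obtain a plan with
$$h^*-4\varepsilon\le\operatorname{val}(b)\le H_b(\chi_{B\setminus S^*})=|B\cap S^*|+b(B\setminus S^*).$$
Since $a(E)=b(B)$ and $a\le\mathbf g$,
$$a(S^*)-b(B\cap S^*)=b(B\setminus S^*)-a(E\setminus S^*)\ge\operatorname{def}(B)-4\varepsilon .$$
Draw an exchange with probability proportional to its weight. Let $B'=(B\setminus V)\cup U$, with copies replaced by their originals. Allowing $\varepsilon/\Lambda$ for the failure events, we get
$$\mathbb E[\operatorname{def}(B')\mid B]\le(1-1/\Lambda)\operatorname{def}(B)+5\varepsilon/\Lambda .$$
After $\lceil\Lambda\ln(\rho/\varepsilon)\rceil=\tilde O(1)$ moves, each with fresh groups, the expected defect is at most $6\varepsilon$. The defect is a non-negative integer, so Markov's inequality finishes the proof. ∎

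We now return to the original, unrounded $\mathbf g$. Put $\Gamma(u)=C(B,u)-u$ for $u\notin B$, and $\Gamma(u)=\{u\}$ for $u\in B$. The set $\Gamma(u)$ meets $Y\subseteq B$ exactly when $B\setminus Y$ does not span $u$, which takes one query to test. So the first member of $\Gamma(u)$ in any ordering of $B$ can be found with $O(\log n)$ queries. Define
$$m_u(w)=\max_{v\in\Gamma(u)}w_v,\qquad F(w)=\sum_{v\in B}(1-w_v)+\sum_{u\in E}\mathbf g(u)m_u(w).$$
Then $F(\chi_Y)=h(\operatorname{span}(B\setminus Y))$.

**Remark 2.** If $\operatorname{def}(B)=0$, then $B\cap S^*$ spans $S^*$, so $\min_YF(\chi_Y)=h^*$.

Learning all the sets $\Gamma(u)$ would be too expensive, and the next lemma avoids it. Let $W\subseteq E$ have weights $c_u\in(0,1]$. An *assignment* consists of numbers $a_{uv}\ge0$, for $u\in W$ and $v\in\Gamma(u)$, with $\sum_va_{uv}=c_u$. Its *load* is the vector $b$ with $b_v=\sum_ua_{uv}$.

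**Lemma 6.** *Let $G=\Psi+\sum_{u\in W}c_um_u$, with $\Psi$ as in Lemma 1 and all coefficients of $O(\log n)$ bits. With $\tilde O(|W|+\rho^2)$ queries we whp find an assignment whose load satisfies $\operatorname{val}(b)\ge\min_{[0,1]^B}G-1/(4\rho)$.*

*Proof.* We use Lemma 1 with $\tau=\min G$ and accuracy parameter $1/(8\rho)$, starting from any assignment. Before each phase, cancel cycles in the bipartite support of the assignment. This preserves the load and leaves at most $|W|+\rho$ positive pairs.

These pairs $e=(u,v)$ are the parts, with
$$b_e=a_e\chi_v,\qquad Q_e=a_e\operatorname{conv}\{\chi_{v'}:v'\in\Gamma(u)\}.$$
A response moves the weight to a member of $\Gamma(u)$ maximizing $w$. Take $\xi_e=a_e(m_u(w)-w_v)$, so that $\xi=G(w)-H_b(w)$. Only the probabilities remain to be chosen. We prepare them once per phase.

Let $\theta(v,v')$ be the total weight of the pairs $(u,v)$ with $v'\in\Gamma(u)$. For a fixed $v$, give each pair $e=(u,v)$ an independent exponential clock of rate $a_e$. Scan these pairs in clock order, listing only the members of $\Gamma(u)$ not yet seen. This costs one query per pair and $O(\log n)$ queries per listed element.

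Every $v'$ with $\theta(v,v')>0$ is listed, at an exponential time of rate $\theta(v,v')$. Averaging these times over $L$ repetitions estimates every positive $\theta(v,v')$ within a factor 2, whp. Sort the list of $v$ by decreasing estimate. For $e=(u,v)$, find by binary search the shortest prefix $\Gamma'(e)$ of this list which contains $\Gamma(u)$. The whole preparation costs $\tilde O(|W|+\rho^2)$ queries.

For any $w$, the numbers
$$y_e=a_e\Big(\max_{v'\in\Gamma'(e)}w_{v'}-w_v\Big)\ge\xi_e$$
are now known without queries. We claim that $\sum_ey_e\le4\rho\,\xi$.

Both sides are integrals over level sets, so assume $w=\chi_Y$. Only pairs $(u,v)$ with $v\notin Y$ contribute. Fix such a $v$. If its list misses $Y$, its pairs contribute nothing. Otherwise let $v'$ be the first member of $Y$ on the list.

If $y_{(u,v)}>0$, then $\Gamma(u)$ contains $v'$ or a later element of the list. Each such element $v''$ has $\theta(v,v'')\le4\theta(v,v')$. So the pairs at $v$ contribute at most $4\rho\,\theta(v,v')$ to $\sum y_e$. They contribute at least $\theta(v,v')$ to $\xi$, which proves the claim.

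Thus (2) holds with
$$p_e=\min\Big\{1,\ \frac1\rho+\frac{4\rho L\,y_e}{\sum_{e'}y_{e'}}\Big\},$$
where $0/0=0$. A round makes $\tilde O(|W|/\rho+\rho)$ requests, each costing $O(\log n)$ queries. ∎

**Lemma 7.** *Given $B$, we whp minimize $F(\chi_Y)$ exactly with $\tilde O(n+\rho^2+\min\{\rho^{3/2}\sqrt n,\rho^2\log\kappa\})$ queries.*

*Proof.* Fix a minimizing 0-1 vector $s$. We *settle* $u$ at $v\in\Gamma(u)$ only when we have deduced $m_u(s)=s_v$. We then record the constraints $w_{v'}\le w_v$ for $v'\in\Gamma(u)-v$. By searching only for constraints not yet recorded, all this costs $\tilde O(n+\rho^2)$ queries.

The recorded constraints define an integral polytope $P\subseteq[0,1]^B$ containing $s$. On $P$, the function $F$ is a known affine function plus the terms of the unsettled elements. Once every element is settled, a minimum cut computation finds an optimal vertex of $P$, and we are done. Until then we work in *stages*.

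*The function of a stage.* Scale $F$ so that the heaviest unsettled element has weight 1. The stage will settle all elements of weight at least $1/2$.

Write the constraints of $P$ as $\ell(w)\ge0$, where $\ell$ has the form $w_v$, $1-w_v$ or $w_v-w_{v'}$. By duality, the affine part of $F$ equals its minimum over $P$ plus $\sum_\ell\alpha_\ell\ell$, for some $\alpha\ge0$. A maximum flow computation gives $\alpha$. Subtract that minimum from $F$. The affine part now vanishes at some vertex of $P$, so $F(s)\le n$. Put
$$G_0=\sum_\ell\max\big\{\min(\alpha_\ell,2n)\,\ell,\ -2n\ell\big\}+\sum_{u\text{ unsettled}}\mathbf g(u)m_u .$$
We have $G_0(s)\le F(s)\le n$. Any 0-1 vector $z$ either has $G_0(z)\ge2n$, or lies in $P$ and has $G_0(z)=F(z)\ge F(s)$. Since $G_0(w)$ is the integral of its values on the level sets of $w$, the point $s$ minimizes $G_0$ over the cube.

Round the unsettled weights and the numbers $\min(\alpha_\ell,2n)$ down to multiples of $n^{-9}$. This gives a function $G=\Psi+\sum_{u\in W}c_um_u$, where $W$ is the set of unsettled elements of weight at least $n^{-9}$. With $\eta=n^{-5}$ we have $0\le G_0-G\le\eta$. Therefore
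$$G(s)\le\min G+\eta.\tag{5}$$
For an assignment $a$, let $\Delta(a)=\sum a_{uv}(m_u(s)-s_v)$. Each factor $m_u(s)-s_v$ is 0 or 1, so any pair with $a_{uv}>\Delta(a)$ settles $u$ at $v$. The elements to be settled have $c_u>1/3$.

*Cutting steps.* We keep one polytope $\Omega\ni s$ through all stages, initially the cube. Take a center $w$ of $\Omega$. Assign each $u\in W$ entirely to a member of $\Gamma(u)$ maximizing $w$, using $\tilde O(|W|)$ queries. Let $d$ be the load of this assignment $a$ plus a subgradient of $\Psi$ at $w$. By convexity and (5),
$$\langle d,s-w\rangle+\Delta(a)\le G(s)-G(w)\le\eta.\tag{6}$$
If $\min_{z\in\Omega}\langle d,z-w\rangle\ge-1/4$, then $\Delta(a)<1/3$. We settle the required elements and end the stage.

Otherwise we add to $\Omega$ the *cut* $\langle d,z-w\rangle\le2\eta$. The halfspace $\langle d,z-w\rangle\ge0$ holds at least a quarter of the volume. The range of $\langle d,\cdot\rangle$ on $\Omega$ has length at least $1/4$. By considering cones over a largest section, the slab $0\le\langle d,z-w\rangle\le2\eta$ holds at most a fraction $8\rho\eta\le1/8$ of the volume. So each cut removes at least an eighth of $\Omega$.

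We always have $\|d\|_1=O(n^3)$. By (6), no cut removes a point of the cube within a fixed inverse polynomial distance of $s$. The volume of $\Omega$ therefore stays above $n^{-O(\rho)}$, and all stages together make $O(\rho\log n)$ cuts.

*Ending a long stage.* If the number $t$ of cuts in the stage reaches $\rho^2/|W|$, we apply Lemma 6. By (5), its assignment satisfies
$$\Delta(a)=G(s)-H_b(s)\le\eta+1/(4\rho)<1/(3\rho).$$
Every $u$ with $c_u>1/3$ has a pair with $a_{uv}>1/(3\rho)$, so the stage can end.

*Counting.* A stage with $t$ cuts costs $\tilde O(|W|+\min\{t|W|,\rho^2\})$ queries. The largest unsettled weight at least halves in each stage. Hence there are at most $\min\{n,1+\log_2\kappa\}$ stages, and each element belongs to $W$ in $O(\log n)$ of them. This gives $\sum|W|=\tilde O(n)$ and the bound involving $\kappa$. For the other bound, the Cauchy–Schwarz inequality gives
$$\sum\min\{t|W|,\rho^2\}\le\rho\sum\sqrt{t|W|}\le\rho\sqrt{\textstyle\sum t\cdot\sum|W|}=\tilde O(\rho^{3/2}\sqrt n).\qquad∎$$

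We can now prove the main result.

**Theorem 2.** *Let $M$ be a matroid with $n$ elements and rank $\rho\ge1$, given by an independence oracle, and let $\mathbf g\in\mathbb R_+^E$ be non-zero. A randomized algorithm finds, with probability at least $1-1/n$, a minimizer of $\mathbf r(S)+\mathbf g(E\setminus S)$ and a vector $\mathbf x\in I(\mathbf r)$ with $\mathbf x\le\mathbf g$ and $\mathbf x(E)$ maximum. It uses $n^{O(1)}$ arithmetic operations, and its number of independence queries is bounded by (1). In particular, this number is*

- *$\tilde O(n+\rho^{5/2}+\rho^{3/2}\sqrt n)$, and also $\tilde O(n\rho)$, for every $\mathbf g$;*
- *$\tilde O(n+\rho^{5/2})$ if $\kappa\le2^{\sqrt\rho}n^{O(1)}$.*

*Proof.* By Lemmas 5 and 7 and Remark 2, Algorithm 1 minimizes $h$ with probability at least $0.8$ within the bound (1). Computing the final span and its value takes $O(n)$ queries. We run the algorithm $L$ times and keep the best set.

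To find $\mathbf x$, order $E$ as $u_1,\dots,u_n$. Let $h_i$ be the function $h$ with the weights of $u_{i+1},\dots,u_n$ set to zero, and let $h_i^*$ be its minimum. By Theorem 1, $h_i^*$ is the rank of $\{u_1,\dots,u_i\}$ in the polymatroid $\{\mathbf x\in I(\mathbf r):\mathbf x\le\mathbf g\}$. So the greedy vertex $\mathbf x(u_i)=h_i^*-h_{i-1}^*$ is an optimal vector.

Suppose that $a<i<b$ and that $S_a\subseteq S_b$ minimize $h_a$ and $h_b$. Submodularity and the monotonicity of the weights give, for every $S$,
$$h_i(S\cup S_a)-h_i(S)\le h_a(S_a)-h_a(S\cap S_a)\le0,$$
$$h_i(S\cap S_b)-h_i(S)\le h_b(S_b)-h_b(S\cup S_b)\le0.$$
Thus $h_i$ has a minimizer between $S_a$ and $S_b$. We find it by solving the problem in the minor $(M|S_b)/S_a$.

Start with $S_0=\emptyset$ and the minimizer $S_n$ already found, and recurse on the middle index. A basis of $S_a$, computed along the way, provides the oracle of the minor. Each subproblem is repeated $L$ times, with $L$ taken from the original instance. Minors with fewer than three elements, or of rank zero, are solved directly.

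At each depth, the minors have total size at most $n$ and total rank at most $\rho$. Each term of (1) after the first is $\rho$ times a non-decreasing function of $n$, $\rho$ and $\kappa$. Hence each of the $O(\log n)$ depths costs at most (1). A union bound over the at most $n$ subproblems completes the proof. ∎

**Remark 3.** For $\rho\le n/2$, $\Omega(n)$ queries are necessary, even with $\mathbf g\equiv1/n$. Take $\rho-1$ coloops and one parallel class. Then $\mathbf g\in I(\mathbf r)$, but this fails if one unknown member of the class is replaced by a loop. A query tests at most one candidate. So the last bound of Theorem 2 is optimal up to logarithmic factors when $\rho\le n^{2/5}$.

# 3 Conclusion

Exact membership can be decided by convex optimization over the $\rho$ elements of a basis, with the other elements mostly accessed by sampling. Taking $\mathbf g\equiv1/k$, Theorem 2 also computes the largest size of a union of $k$ independent sets with $\tilde O(n+\rho^{5/2})$ queries, independently of $k$.

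Unlike the push-relabel algorithms, ours is Monte Carlo and does not express $\mathbf x$ as a convex combination of independent sets. For $\rho=\Theta(n)$ its query bound remains $\tilde O(n^2)$. We leave open whether $\tilde O(n+\rho^2)$ queries suffice for all real $\mathbf g$.

# References

[1] Bertsimas, D., Vempala, S., Solving convex programs by random walks, Journal of the ACM 51, 2004.

[2] Chakrabarty, D., Lee, Y. T., Sidford, A., Singla, S., Wong, S. C., Faster matroid intersection, FOCS, 2019.

[3] Cohen, E., Size-estimation framework with applications to transitive closure and reachability, Journal of Computer and System Sciences 55, 1997.

[4] Cunningham, W. H., Testing membership in matroid polyhedra, Journal of Combinatorial Theory B 36, 1984.

[5] Dubhashi, D., Ranjan, D., Balls and bins: a study in negative dependence, Random Structures and Algorithms 13, 1998.

[6] Ene, A., Nguyen, H. L., A faster strongly polynomial time algorithm for submodular function minimization, arXiv:2610.25403, 2026.

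[7] Frank, A., Miklós, Z., Simple push-relabel algorithms for matroids and submodular flows, Japan Journal of Industrial and Applied Mathematics 29, 2012.

[8] Iwata, S., Fleischer, L., Fujishige, S., A combinatorial strongly polynomial algorithm for minimizing submodular functions, Journal of the ACM 48, 2001.

[9] Jiang, H., Minimizing convex functions with rational minimizers, Journal of the ACM 70, 2023.

[10] Johnson, R., Zhang, T., Accelerating stochastic gradient descent using predictive variance reduction, NIPS, 2013.

[11] Karger, D. R., Random sampling and greedy sparsification for matroid optimization problems, Mathematical Programming 82, 1998.

[12] Karger, D. R., Klein, P. N., Tarjan, R. E., A randomized linear-time algorithm to find minimum spanning trees, Journal of the ACM 42, 1995.

[13] Langberg, M., Schulman, L. J., Universal ε-approximators for integrals, SODA, 2010.

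[14] Lee, Y. T., Sidford, A., Wong, S. C., A faster cutting plane method and its implications for combinatorial and convex optimization, FOCS, 2015.

[15] Lovász, L., Vempala, S., The geometry of logconcave functions and sampling algorithms, Random Structures and Algorithms 30, 2007.

[16] Nagamochi, H., Ibaraki, T., A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph, Algorithmica 7, 1992.

[17] Narayanan, H., A rounding technique for the polymatroid membership problem, Linear Algebra and its Applications 221, 1995.

[18] Olariu, E. F., A new strategy for push-relabel algorithm framework for matroid optimization, TR 13-01, University "Alexandru Ioan Cuza" of Iaşi, 2013.

[19] Quanrud, K., Faster exact and approximation algorithms for packing and covering matroids via push-relabel, arXiv:2303.01478, 2023.

[20] Schrijver, A., Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.
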